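\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{An Exact Condition for Risk Aversion to Promote Pooling under Gaussian Copulas and a Link from Skewness to Coalitional Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pooling losses is valuable to risk-averse players, but it need not become more valuable as they become more risk averse. We study when it does. Players share a mixture of conditional values at risk, and risk aversion grows when the mixing distribution shifts upward. Under any Gaussian copula, the gain from pooling grows with it whenever each loss satisfies an explicit condition that we call Mills convexity. For identically distributed losses the condition is also necessary, if the conclusion is to hold for all pool sizes and correlations. When losses are independent and at least as right-skewed as the normal law, more risk aversion makes partitions harder to split in Yang's medium sense and easier to merge, whatever the coalitions' deterministic costs. For the same losses we reach the core and the weak core under increases in risk aversion that are steep in the tail, including those along the Wang and proportional-hazard families. The proofs rest on Gaussian isoperimetry.

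\vspace*{3mm}\noindent{\bf Keywords: }Coalitional Game; Risk Aversion; Risk Pooling; Excess Wealth Order; Gaussian Isoperimetry

\vspace*{.1in}\noindent{\bf JEL Codes: }C71, D81, G22
\end{abstract}

\section{Introduction}

Farmers set up mutuals, insurers join catastrophe pools, and governments share disaster funds. All of these cost something to run, and it is natural to expect that those who fear risk more will be readier to pay. The expectation can be wrong. Take two independent losses, uniform on $[0,1]$ and assessed by the conditional value at risk at level $\alpha$. For $\alpha\ge1/2$, pooling them gains $\frac23\sqrt{2(1-\alpha)}-(1-\alpha)$. If the pool costs $0.1$, it forms at $\alpha=0.5$ and breaks up at $\alpha=0.995$. Our purpose is to find out which risks rule out such reversals.

The question comes from Yang \cite{Y23}, who built on Yang and Li \cite{YL20}. Yang ordered strictly positive games by centripetality, showed that the order favors consolidation, and derived it from risk aversion in two scenarios. The first has independent and identically distributed inputs, but only the mean--standard deviation reward. The second has mixtures of conditional values at risk, but it assumes a quantile-ratio comparison for every nested pair of coalitions. That comparison is not traced back to the risks that individual players bring. The paper asks for a unification of the two scenarios and for the removal of positivity. It also sets aside medium stability, the universal notion of Yang \cite{Y22}, for which centripetality did not appear to give comparative statics.

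We work with mixtures of conditional values at risk and place our assumptions on individual losses and their copula. Players may have different laws, contracts may be state-contingent, and coalitions may have arbitrary deterministic costs. The argument runs
\begin{equation}\label{logic}
\mbox{Shape of Losses}\;\Longrightarrow\;\mbox{Subadditive Excess Wealth}\;\Longrightarrow\;\mbox{Consolidation}.
\end{equation}

Our main result, Theorem~\ref{t-exact}, settles the first link under Gaussian copulas. Let $Q$ be the quantile function of a loss, $\Phi$ the standard normal distribution function, and $M$ the normal Mills ratio. Call the loss Mills-convex when $(Q\circ\Phi)'/M$ is nondecreasing. For Mills-convex losses with any Gaussian copula, the gain from pooling rises with risk aversion. Conversely, if a law has this property for all pools of identically distributed members with such copulas, then it is Mills-convex. The condition holds for normal, lognormal, gamma, Weibull, logistic and finite-mean Pareto losses. It fails for every nonconstant loss that is bounded above.

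The second link needs coalitions' pooled losses to be Mills-convex too. This is automatic when individual losses are independent and right-skewed in van Zwet's \cite{vZ64} sense. Theorem~\ref{t-medium} then gives the comparative statics of medium stability. The core calls for a fractional form of subadditivity. Theorem~\ref{t-core} supplies it, for the same losses, when the increase in risk aversion is steep in the tail. Corollary~\ref{c-cp} deduces centripetality when the inputs are also identically distributed. Finally, Theorem~\ref{t-contract} returns to the losses of Theorem~\ref{t-exact} and drops the common attitude. It gives one sharing rule for which every player's willingness to pay rises with her own risk aversion, under concave expected utility as well. We do not prove the statement on the core for arbitrary upward shifts of the mixing distribution.

For a fixed risk attitude, costless pooling games are known to be totally balanced; see Denault \cite{D01}, Cs\'oka, Herings, and K\'oczy \cite{CHK09}, and Blier-Wong and Lauzier \cite{BL26}. Comparing two attitudes involves a difference of two risk measures, which in general is not convex. Ross \cite{R81} showed that a more risk-averse agent may pay less for a partial reduction of risk. Jewitt \cite{J89} identified the reductions for which this cannot happen. For losses they are given by the excess wealth order \cite[Section 3.C]{SS07}. Every sum is below the comonotonic sum in the convex order \cite{MN79}. Theorem~\ref{t-exact} strengthens this to the excess wealth order for Mills-convex losses with Gaussian copulas. We are not aware of an earlier result of this kind.

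Several tools are borrowed. Lemma~\ref{l-bounded} adapts Talenti's \cite{T76} level-set argument, which Betta et al.\ \cite{BBMP02} carried to Gaussian space. Lemma~\ref{l-shearer} rests on the convexity property of Lata\l a and Oleszkiewicz \cite{LO00}, used for isoperimetry by Barthe and Huou \cite{BH14}. Applying such an inequality to overlapping sums follows the work of Courtade \cite{C20} and Courtade and Wang \cite{CW25} on Poincar\'e and log-Sobolev constants.

Section~\ref{game} sets up the game and Section~\ref{shapes} describes the two classes of losses. Section~\ref{exact} proves the exact condition. Sections~\ref{medium} and~\ref{cores} treat partitions and cores, and Section~\ref{contracts} lets attitudes differ. Section~\ref{conclusion} concludes.

\section{The Pooling Game}\label{game}

Each player $i\in N\equiv\{1,\dots,n\}$ brings an integrable loss $X_i$. A coalition $C$ bears $X_C\equiv\sum_{i\in C}X_i$. For a loss $X$, let $F_X$ be its distribution function, $\bar F_X\equiv1-F_X$, and $Q_X(\alpha)\equiv\inf\{x:F_X(x)\ge\alpha\}$. For $\alpha\in[0,1)$ and a probability measure $\mu$ on $[0,1)$, put
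\[
A_\alpha(X)\equiv\frac1{1-\alpha}\int_\alpha^1Q_X(u)\,du,\qquad
\rho_\mu(X)\equiv\int A_\alpha(X)\,\mu(d\alpha).
\]
Thus $-\rho_\mu(X)$ is the reward that Yang \cite{Y23} gives to the outcome $-X$. We assume throughout that each $\rho_\mu(X_i)$ is finite for the measures $\mu$ under discussion. We write $\mu^1\le_{\rm st}\mu^2$ for first-order stochastic dominance and take it to mean that $\mu^2$ is more risk averse. It is implied by the likelihood-ratio order used in \cite{Y23}.

Each coalition also has a deterministic net benefit $b(C)$, of any sign. The game under attitude $\mu^k$ is
\begin{equation}\label{value}
v^k(C)\equiv b(C)-\rho_{\mu^k}(X_C).
\end{equation}
Since $\rho_\mu$ is subadditive and positively homogeneous, no state-contingent division of $X_C$ does better than a proportional one with side payments. So (\ref{value}) is the coalition's value when all contracts are allowed.

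The gain from pooling is
\[
\Gamma(\mu)\equiv\sum_{i\in N}\rho_\mu(X_i)-\rho_\mu(X_N)=\int\Gamma(\delta_\alpha)\,\mu(d\alpha).
\]
Its monotonicity is necessary for any cost-independent link to cooperation. Indeed, suppose $\Gamma(\mu^2)<c<\Gamma(\mu^1)$. Let $b(\{i\})=0$ and $b(N)=-c$, and make all other coalitions prohibitively costly. Then the core of $v^1$ is nonempty and that of $v^2$ is empty.

The dependence of $A_\alpha$ on $\alpha$ is governed by the excess wealth
\[
W_\alpha(X)\equiv\E\big(X-Q_X(\alpha)\big)^+=\int_{Q_X(\alpha)}^\infty\bar F_X(x)\,dx,\qquad\alpha\in(0,1).
\]
Differentiating $A_\alpha$ gives
\begin{equation}\label{deriv}
A_\beta(X)-A_\alpha(X)=\int_\alpha^\beta\frac{W_u(X)}{(1-u)^2}\,du,\qquad0\le\alpha\le\beta<1.
\end{equation}
When $Q_X$ is continuous, Fubini's theorem gives
\begin{equation}\label{wq}
W_\alpha(X)=\int_\alpha^1(1-u)\,dQ_X(u).
\end{equation}

We use the stability notions of Yang \cite{Y22}. Write $x(C)\equiv\sum_{i\in C}x(i)$. A solution of a game $v$ is a pair $({\cal P},x)$, where ${\cal P}$ is a partition of $N$, $x(B)=v(B)$ for $B\in{\cal P}$, and $x(i)\ge v(\{i\})$ for all $i$. The worth of ${\cal P}$ is $w({\cal P})\equiv\sum_{B\in{\cal P}}v(B)$. A solution is
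\begin{itemize}
\item \emph{strongly fission-resistant} if $x(C)\ge v(C)$ for every subset $C$ of a block;
\item \emph{mediumly fission-resistant} if no refinement of ${\cal P}$ has greater worth;
\item \emph{weakly fission-resistant} if every strict refinement has a new block $C$ with $x(C)\ge v(C)$;
\item \emph{fusion-resistant} if no coarsening of ${\cal P}$ has greater worth.
\end{itemize}
The second and fourth are properties of ${\cal P}$ alone. A partition with both is mediumly stable, and every game has one. For ${\cal P}=\{N\}$, the first property defines the core and the third defines the weak core.

\section{Two Shapes for Losses}\label{shapes}

Let $Z$ be standard normal with density $\varphi$, and let $\bar\Phi\equiv1-\Phi$. We use
\[
M\equiv\bar\Phi/\varphi,\qquad\Lambda\equiv-\log\bar\Phi,\qquad I\equiv\varphi\circ\Phi^{-1},
\]
with $I(0)=I(1)=0$. The function $I$ is concave, $I(u)=I(1-u)$, and $I''=-1/I$. The Mills ratio $M=1/\Lambda'$ is decreasing. So is the mean excess $m(z)\equiv\E[Z-z\mid Z>z]=(\log\Lambda')'(z)$.

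An integrable loss $X$ has the law of $g_X(Z)$, where $g_X\equiv Q_X\circ\Phi$. We call $X$ \emph{right-skewed} if $g_X$ is convex. We call it \emph{Mills-convex} if $g_X$ is locally absolutely continuous and
\begin{equation}\label{mills}
g_X'=\theta M\quad\mbox{a.e., for some nondecreasing }\theta:\R\to[0,\infty).
\end{equation}
We refer to $\theta$ as the index of $X$. Right-skewed losses are Mills-convex because $1/M$ is increasing. Since $\int_0^\infty M=\infty$, a nonconstant Mills-convex loss is unbounded above. By (\ref{wq}),
\begin{equation}\label{wtheta}
W_{\Phi(z)}(X)=\int_z^\infty\theta M\bar\Phi.
\end{equation}

Losses have a \emph{Gaussian copula} if they have the joint law of $(g_{X_i}(Z_i))_{i}$, where the $Z_i$ are jointly normal with standard marginals. Any correlation matrix is allowed, and independence is a special case.

The following consequence of Ehrhard's inequality is known; see for instance \cite{FMP25}.

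\begin{lemma}\label{l-sum}
A sum of independent right-skewed losses is right-skewed.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l-sum}: }The sum has the law of $G(\xi)$, with $\xi$ standard normal in $\R^n$ and $G$ convex. Let $g$ be its quantile function composed with $\Phi$. The convex sets $K_j\equiv\{G\le g(z_j)\}$, $j=0,1$, have Gaussian measure at least $\Phi(z_j)$. Ehrhard's inequality \cite{E83} states that $(1-t)K_0+tK_1$ then has measure at least $\Phi((1-t)z_0+tz_1)$. On this set, $G\le(1-t)g(z_0)+tg(z_1)$. Hence $g$ is convex. \qed

Both classes are preserved by nondecreasing convex transformations, as long as the mean stays finite. Normal and lognormal losses are right-skewed, and so is the exponential variable $\Lambda(Z)$. Therefore so is every integrable loss with a decreasing failure rate, since it is a nondecreasing convex function $\kappa(\Lambda(Z))$ of that variable. This covers Pareto laws, as well as gamma and Weibull laws of shape at most one. Lemma~\ref{l-sum} adds all gamma laws. Right-skewness passes to integrable weak limits. So it also holds for compound Poisson losses whose claims have a decreasing failure rate on $[0,\infty)$ and finite mean: these are limits of sums of independent copies of $\kappa((\Lambda(Z)-c)^+)$ with $\kappa(0)=0$.

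The Mills-convex class is larger. We have $-m'(z)={\rm Var}(Z\mid Z>z)\le m(z)^2$, because a law with an increasing failure rate has coefficient of variation at most one. Hence $(\Lambda'/(2m))'=\Lambda'(m^2-m')/(2m^2)\le\Lambda'$. Integrating from $-\infty$ gives $\Lambda'\le2m\Lambda$, which says that $(\Lambda')^2/\Lambda$ is nondecreasing. This is the index of $\log\Lambda(Z)$. Applying the convex maps $e^{y/k}$ and $\log(e^{e^y}-1)$ shows that Weibull laws of every shape $k$ and the logistic law are Mills-convex.

\section{The Exact Condition}\label{exact}

\begin{theorem}\label{t-exact}
{\rm(i)} Suppose $X_1,\dots,X_n$ are Mills-convex and have a Gaussian copula. Then
\begin{equation}\label{subadd}
W_\alpha(X_N)\le\sum_{i\in N}W_\alpha(X_i),\qquad\forall\alpha\in(0,1).
\end{equation}
Consequently, $\Gamma(\mu^1)\le\Gamma(\mu^2)$ whenever $\mu^1\le_{\rm st}\mu^2$.

{\rm(ii)} Conversely, let $F$ be a law with finite mean. Suppose $\Gamma(\delta_\alpha)$ is nondecreasing in $\alpha$ whenever any number of losses have law $F$ and a Gaussian copula with a common correlation in $(0,1)$. Then $F$ is Mills-convex.
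\end{theorem}

We first treat bounded indices. The Gaussian isoperimetric inequality \cite{B75,ST74} will be used in its co-area form: for $\xi$ standard normal in $\R^n$ and $H$ bounded and Lipschitz,
\begin{equation}\label{iso}
\int_\R I\big(\Prob(H(\xi)>t)\big)\,dt\le\E|\nabla H(\xi)|.
\end{equation}

\begin{lemma}\label{l-bounded}
In the setting of Theorem~\ref{t-exact}{\rm(i)}, suppose each index satisfies $\theta_i\le\sigma_i$ for a constant $\sigma_i$. Let $\sigma\equiv\sum_i\sigma_i$. Then
\[
W_{\Phi(z)}(X_N)\le\sigma\int_z^\infty M\bar\Phi,\qquad\forall z\in\R.
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l-bounded}: }Write $g_i\equiv g_{X_i}$ and $Z_i=\langle u_i,\xi\rangle$ with unit vectors $u_i$. Then $X_N$ has the law of $G(\xi)\equiv\sum_ig_i(Z_i)$. Denote its distribution function by $F$, and let $\alpha\equiv\Phi(z)$.

Suppose first that every $\theta_i$ vanishes on $(-\infty,-R]$ for some $R>0$. Then $G$ is Lipschitz. Fix $a<a'$ and let $H\equiv\min\{(G-a)^+,a'-a\}$. Almost everywhere, $\nabla H=\nabla G\cdot{\bf1}\{a<G<a'\}$. Hence
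\begin{equation}\label{energy}
\E|\nabla H|^2=\E\langle\nabla G,\nabla H\rangle=\sum_i\E\big[g_i'(Z_i)\,\partial_{u_i}H\big].
\end{equation}
The function $\eta_i(s)\equiv\E[H\mid Z_i=s]$ is nonnegative, bounded and Lipschitz. By (\ref{mills}), the $i$th term in (\ref{energy}) equals $\int\theta_i\bar\Phi\eta_i'$. For any real $c$, integration by parts gives
\[
\int_c^\infty\bar\Phi\eta_i'=\int_c^\infty\varphi\eta_i-\bar\Phi(c)\eta_i(c)\le\E H.
\]
Now $\theta_i=\int_0^{\sigma_i}{\bf1}\{\theta_i>y\}\,dy$, and each set $\{\theta_i>y\}$ is empty or a half-line. So the $i$th term is at most $\sigma_i\E H$, and
\[
\E|\nabla H|^2\le\sigma\E H=\sigma\int_a^{a'}\bar F.
\]
Combining this with (\ref{iso}) and the Cauchy--Schwarz inequality,
\[
\Big(\int_a^{a'}I(F(x))\,dx\Big)^2\le\big(F(a')-F(a)\big)\cdot\sigma\int_a^{a'}\bar F(x)\,dx.
\]
Divide by $(a'-a)^2$ and let $a'\downarrow a$. Wherever $F$ is differentiable,
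\begin{equation}\label{talenti}
I(F(a))^2\le\sigma F'(a)\bar F(a).
\end{equation}

Let $J(p)\equiv(1-p)^2/I(p)^2$, which is continuous on $[\alpha,1]$ with $J(1)\equiv0$. By (\ref{talenti}), $\bar F\le\sigma J(F)F'$ almost everywhere on $[Q_{X_N}(\alpha),\infty)$. There, $J(F)F'$ is the almost-everywhere derivative of the nondecreasing function $x\mapsto\int_\alpha^{F(x)}J$. Therefore
\[
W_\alpha(X_N)\le\sigma\int_\alpha^1J(p)\,dp=\sigma\int_z^\infty M^2\varphi=\sigma\int_z^\infty M\bar\Phi.
\]

In general, apply this to the losses $g_i(\max\{Z_i,-R\})$, whose indices are $\theta_i{\bf1}_{(-R,\infty)}$. Their sum converges to $G(\xi)$ in $L^1$ as $R\to\infty$. Since $G$ is continuous, the support of $G(\xi)$ is an interval, so $Q_{X_N}$ is continuous. Hence the $\alpha$-quantiles converge, and so do the values of $W_\alpha$. \qed

\noindent{\bf Proof of Theorem~\ref{t-exact}: }For (i), take $X_i=g_i(Z_i)$. Fix $\alpha=\Phi(z)$ and put $\sigma_i\equiv\theta_i(z)$. We cap each index at this value by defining
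\[
\hat g_i(s)\equiv g_i(z)+\int_z^s\min\{\theta_i,\sigma_i\}M,\qquad\hat S\equiv\sum_i\hat g_i(Z_i).
\]
Then $\hat g_i=g_i$ on $(-\infty,z]$ and $\hat g_i\le g_i$ everywhere. By Fubini's theorem and (\ref{wtheta}),
\begin{equation}\label{rest}
\E\big[g_i(Z_i)-\hat g_i(Z_i)\big]=\int_z^\infty(\theta_i-\sigma_i)M\bar\Phi=W_\alpha(X_i)-\sigma_i\int_z^\infty M\bar\Phi.
\end{equation}
Since $\hat S\le X_N$, we have $Q_{\hat S}(\alpha)\le Q_{X_N}(\alpha)$. Thus
\[
W_\alpha(X_N)\le\E\big(X_N-Q_{\hat S}(\alpha)\big)^+\le W_\alpha(\hat S)+\E[X_N-\hat S].
\]
Bound the first term by Lemma~\ref{l-bounded} and evaluate the second by (\ref{rest}). The terms in $\sigma_i$ cancel, leaving (\ref{subadd}). By (\ref{deriv}), $\Gamma(\delta_\alpha)$ is nondecreasing in $\alpha$. Integrating against $\mu^1$ and $\mu^2$ completes (i).

For (ii), let $g$ be the quantile function of $F$ composed with $\Phi$. Fix $t>0$ and let $Z_i\equiv e^{-t}Z+\sqrt{1-e^{-2t}}\,Z_i'$, where $Z,Z_1',Z_2',\dots$ are independent standard normals. By the law of large numbers conditional on $Z$,
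\[
\frac1n\sum_{i=1}^ng(Z_i)\longrightarrow P_tg(Z)\quad\mbox{in }L^1,
\]
where $P_t$ is the Ornstein--Uhlenbeck semigroup. The function $P_tg$ is nondecreasing, and $A_\alpha$ is continuous on $L^1$. Hence $\Gamma(\delta_{\Phi(z)})/(nt)$ converges to
\[
\gamma_t(z)\equiv\frac1{t\,\bar\Phi(z)}\int_z^\infty(g-P_tg)\,\varphi,
\]
which is therefore nondecreasing in $z$.

Take a smooth compactly supported $\eta$, and let $K(s)\equiv\int_{-\infty}^s\eta/\bar\Phi$. By Fubini's theorem and the symmetry of $P_t$,
\[
\int\gamma_t\,\eta=\E\Big[g(Z)\,\frac{K(Z)-P_tK(Z)}t\Big].
\]
The generator $L$ of $P_t$ sends $K$ to $LK=(\varphi K')'/\varphi=(\eta/M)'/\varphi$, which is continuous with compact support. So $(K-P_tK)/t=-t^{-1}\int_0^tP_sLK\,ds$ is uniformly bounded and converges pointwise to $-LK$ as $t\downarrow0$. It follows that
\[
\lim_{t\downarrow0}\int\gamma_t\,\eta=-\int g\cdot(\eta/M)'=\int\frac\eta M\,dg.
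\]
The nonnegative measure $dg/M$ is thus a distributional limit of nondecreasing functions. Its distributional derivative is nonnegative, so it has a nonnegative nondecreasing density $\theta$. This is (\ref{mills}). \qed

The proof of (ii) explains the condition. The index $\theta(z)$ is the value, at level $\Phi(z)$, of the first small amount of diversification away from perfect correlation. If this first step is worth more to the more risk averse, then by (i) so is every pool with a Gaussian copula, even one with partners of other Mills-convex laws.

For square-integrable losses, (ii) remains true if monotonicity is required only along likelihood-ratio ordered, continuous, positive densities, as in \cite{Y23}. Indeed, the densities on $[0,1]$ proportional to $\exp(-(u-\alpha)^2/\epsilon)$ are likelihood-ratio increasing in $\alpha$. Their gains converge to $\Gamma(\delta_\alpha)$ as $\epsilon\downarrow0$, because $u\mapsto\Gamma(\delta_u)$ is continuous and integrable.

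\section{From Risk Aversion to Consolidation}\label{medium}

We now form the second link in (\ref{logic}). Let $w^k$ denote worth in the game $v^k$ of (\ref{value}).

\begin{theorem}\label{t-medium}
Suppose the losses are independent and right-skewed, $b$ is arbitrary, and $\mu^1\le_{\rm st}\mu^2$. Whenever ${\cal P}$ refines ${\cal P}'$,
\begin{equation}\label{incdiff}
w^2({\cal P}')-w^2({\cal P})\ge w^1({\cal P}')-w^1({\cal P}).
\end{equation}
Consequently:

{\rm(a)} a partition that is mediumly fission-resistant in $v^1$ is so in $v^2$;

{\rm(b)} a partition that is fusion-resistant in $v^2$ is so in $v^1$;

{\rm(c)} if ${\cal P}^k$ is mediumly stable in $v^k$ for $k=1,2$, then ${\cal P}^2$ cannot refine ${\cal P}^1$ unless the two partitions have equal worth in both games.
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{t-medium}: }Fix $B\in{\cal P}'$. The losses $X_C$ of the blocks $C\in{\cal P}$ inside $B$ are independent. By Lemma~\ref{l-sum} they are right-skewed, hence Mills-convex. Theorem~\ref{t-exact}(i) shows that
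\[
\sum_{C\in{\cal P},\,C\subseteq B}\rho_{\mu^k}(X_C)-\rho_{\mu^k}(X_B)
\]
is at least as large for $k=2$ as for $k=1$. Summing over $B$ gives (\ref{incdiff}), since the terms in $b$ are the same on both sides. Claims (a) and (b) follow at once. If ${\cal P}^2$ refines ${\cal P}^1$ in (c), then
\[
0\ge w^2({\cal P}^1)-w^2({\cal P}^2)\ge w^1({\cal P}^1)-w^1({\cal P}^2)\ge0.
\]
Here the first inequality is the fusion resistance of ${\cal P}^2$, and the last is the fission resistance of ${\cal P}^1$. \qed

No positivity or symmetry is needed. One player may face a lognormal loss, another a Pareto loss, and a third a portfolio of exponential claims.

\section{Cores and Centripetality}\label{cores}

To reach the core, we must compare a coalition with overlapping families of its subsets. Weights $\lambda_C\ge0$ on the nonempty subsets of $B$ are \emph{balanced} if $\sum_{C\ni i}\lambda_C=1$ for all $i\in B$.

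The measure $\rho_\mu$ has the distortion function $h_\mu(u)\equiv\int\min\{1,u/(1-\alpha)\}\,\mu(d\alpha)$. That is,
\begin{equation}\label{distortion}
\rho_\mu(X)=\E X+\int_\R\big[h_\mu(\bar F_X(x))-\bar F_X(x)\big]\,dx.
\end{equation}
We say that $\mu^2$ is \emph{steeply more risk averse} than $\mu^1$ if
\begin{equation}\label{steep}
\omega(u)\equiv\frac{h_{\mu^2}(u)-h_{\mu^1}(u)}{I(u)}\quad\mbox{is nonnegative and nonincreasing on }(0,1).
\end{equation}

Two standard families are ordered in this way. Write $u=\bar\Phi(s)$, so that $I(u)=\varphi(s)$. For Wang's \cite{W00} transform $h(u)=\Phi(\Phi^{-1}(u)+r)$ with $r\ge0$, we have $\partial_rh/I=e^{rs-r^2/2}$. For the proportional-hazard transform \cite{W95} $h(u)=u^p$ with $0<p\le1$, we have $-\partial_ph/I=\bar\Phi(s)^{p-1}\Lambda(s)/\Lambda'(s)$. Both expressions are nonnegative and nondecreasing in $s$. For the second, note that $\Lambda'$ is log-concave, so its primitive $\Lambda$ is log-concave too. Integrating over the parameter gives (\ref{steep}) when $r$ rises or $p$ falls. Raising the level of a single conditional value at risk does not satisfy (\ref{steep}).

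\begin{theorem}\label{t-core}
Suppose the losses are independent and right-skewed, and $\mu^2$ is steeply more risk averse than $\mu^1$. Let $D(C)\equiv\rho_{\mu^2}(X_C)-\rho_{\mu^1}(X_C)$. For every coalition $B$ and all balanced weights on it,
\begin{equation}\label{balanced}
D(B)\le\sum_C\lambda_CD(C).
\end{equation}
Consequently, for any $b$, all conclusions of Theorem~\ref{t-medium} hold. Moreover, each partition ${\cal P}$ has a vector $y$, independent of $b$, with the following property. If $({\cal P},x)$ is strongly or weakly fission-resistant in $v^1$, then $({\cal P},x-y)$ is so in $v^2$. In particular, the core of $v^2$ contains a translate of the core of $v^1$, and likewise for the weak core.
\end{theorem}

We need a Shearer-type inequality for $I$. Let $\E_C$ integrate out the losses of the players in $C$, holding the others fixed.

\begin{lemma}\label{l-shearer}
Let $(X_i)_{i\in B}$ be independent and let ${\cal A}$ be an event determined by them. For all balanced weights on $B$,
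\[
I(\Prob({\cal A}))\le\sum_C\lambda_C\,\E\,I(\E_C{\bf1}_{\cal A}).
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l-shearer}: }The functional ${\cal J}(U)\equiv I(\E U)-\E I(U)$ is convex on $[0,1]$-valued random variables. Indeed, for $U$ bounded away from $0$ and $1$, its second derivative in a bounded direction $V$ is
\[
\E\Big[\frac{V^2}{I(U)}\Big]-\frac{(\E V)^2}{I(\E U)}.
\]
This is nonnegative by the Cauchy--Schwarz inequality and $\E I(U)\le I(\E U)$. Convexity extends to all $U$ because ${\cal J}$ is continuous in $L^1$.

Let $e(C)\equiv\E\,I(\E_C{\bf1}_{\cal A})$, so that $e(\emptyset)=0$ and $e(B)=I(\Prob({\cal A}))$. For $i\notin C$,
\[
e(C\cup\{i\})-e(C)=\E\,{\cal J}_i(\E_C{\bf1}_{\cal A}),
\]
where ${\cal J}_i$ acts on the variable $X_i$ alone. By Jensen's inequality for ${\cal J}_i$, this increment does not increase when $C$ is enlarged within $B\setminus\{i\}$. Thus $e$ is submodular. Add the players of $B$ in a fixed order, and let $d(i)$ be the increment due to $i$. Then $d(B)=e(B)$, and $d(C)\le e(C)$ for all $C$. So $e(B)=\sum_C\lambda_Cd(C)\le\sum_C\lambda_Ce(C)$. \qed

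\noindent{\bf Proof of Theorem~\ref{t-core}: }Write $F_C$ and $g_C$ for $F_{X_C}$ and $g_{X_C}$. By Lemma~\ref{l-sum}, $g_C$ is convex. It is therefore constant on an initial interval, which may be empty or all of $\R$, and strictly increasing afterwards. Where it is strictly increasing, $F_C(g_C(s))=\Phi(s)$. The substitution $x=g_C(s)$ gives, for Borel $\psi\ge0$,
\begin{equation}\label{subst}
\int_\R\psi(x)\,I(F_C(x))\,dx=\E\big[\psi(g_C(Z))\,g_C'(Z)\big].
\end{equation}
By (\ref{distortion}) to (\ref{subst}), $D(C)=\E[\omega(\bar\Phi(Z))\,g_C'(Z)]$. The weight $\omega\circ\bar\Phi$ is nonnegative and nondecreasing. Almost everywhere, it is a nonnegative mixture of the indicators of the half-lines $(z,\infty)$ with $z\in[-\infty,\infty)$. It thus suffices to prove (\ref{balanced}) for
\[
V_z(C)\equiv\E\big[g_C'(Z)\,{\bf1}\{Z>z\}\big]
\]
with $z$ finite. The case $z=-\infty$ follows by monotone convergence.

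Put $q\equiv g_B(z)$. By (\ref{subst}), $V_z(B)=\int_q^\infty I(F_B(x))\,dx$. Apply Lemma~\ref{l-shearer} to each event $\{X_B\le x\}$, with $X_\emptyset\equiv0$, and then use (\ref{subst}) again:
\begin{align*}
V_z(B)&\le\sum_C\lambda_C\,\E\int_q^\infty I\big(F_C(x-X_{B\setminus C})\big)\,dx\\
&=\sum_C\lambda_C\,\E\big[g_C'(Z)\,{\bf1}\{g_C(Z)+X_{B\setminus C}>q\}\big],
\end{align*}
where $Z$ is independent of the losses. The event in the last line has probability $\Prob(X_B>q)\le\bar\Phi(z)$. Let $\sigma$ be the right derivative of $g_C$ at $z$. As $g_C'$ is nonnegative and nondecreasing, the expectation is at most
\[
\E\big(g_C'(Z)-\sigma\big)^++\sigma\bar\Phi(z)=V_z(C).
\]
This proves (\ref{balanced}).

Weights supported on a partition give (\ref{incdiff}), and hence (a) to (c) of Theorem~\ref{t-medium}. Next, apply the Bondareva--Shapley theorem \cite{Bo63,Sh67} to each block $B$ of ${\cal P}$. By (\ref{balanced}), there is a vector $y$ with $y(B)=D(B)$ and $y(C)\le D(C)$ for all $C\subseteq B$. For such $C$,
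\[
(x-y)(C)-v^2(C)=x(C)-v^1(C)+D(C)-y(C)\ge x(C)-v^1(C),
\]
with equality when $C=B$. So $({\cal P},x-y)$ is a solution of $v^2$, and every subset of a block that was satisfied before remains satisfied. \qed

The theorem also applies to the multiplicative model of Yang \cite{Y23}. There, player $i$ has the input $-X_i$, and a coalition's total input is scaled by an arbitrary factor $a(C)>0$.

\begin{corollary}\label{c-cp}
Suppose the losses are independent, identically distributed and right-skewed. Suppose $\mu^2$ is steeply more risk averse than $\mu^1$, and $\rho_{\mu^2}(X_1)<0$. Then the games $\tilde v^k(C)\equiv-a(C)\rho_{\mu^k}(X_C)$ are strictly positive, and $\tilde v^2$ is more centripetal than $\tilde v^1$:
\[
\frac{\tilde v^1(C^2)}{\tilde v^1(C^1)}\le\frac{\tilde v^2(C^2)}{\tilde v^2(C^1)},\qquad\forall\,C^1\subseteq C^2.
\]
\end{corollary}

\noindent{\bf Proof of Corollary~\ref{c-cp}: }For $|C|=j$, let $r_j^k\equiv-\rho_{\mu^k}(X_C)/j$ and $d_j\equiv r_j^1-r_j^2=D(C)/j\ge0$. For $j\ge2$, weight $1/(j-1)$ on each subset of size $j-1$ is balanced. By (\ref{balanced}), $d_j\le d_{j-1}$. By subadditivity and homogeneity of $\rho_{\mu^k}$, the same weights give $r_j^k\ge r_{j-1}^k$. Since $r_1^1\ge r_1^2>0$, all values are strictly positive. Finally, $\tilde v^2(C)/\tilde v^1(C)=1-d_j/r_j^1$ is nondecreasing in $j$. \qed

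The corollary combines the independent inputs of Yang's first scenario with rewards of the kind used in the second. For normal inputs, Wang's transform is the mean--standard deviation reward, and the first scenario's games are recovered.

\section{Players with Different Attitudes}\label{contracts}

So far all players have shared one attitude. We now let each have her own. A player may use some $\rho_\mu$, or she may minimize $\E\ell(X)$ for a strictly increasing convex disutility $\ell$ on $\R$. In the latter case, $\ell^2$ is more risk averse than $\ell^1$ in the Arrow--Pratt sense if $\ell^2=\chi\circ\ell^1$ with $\chi$ increasing and convex. All expectations being compared are assumed finite.

\begin{theorem}\label{t-contract}
Suppose the losses are Mills-convex and have a Gaussian copula. There are shares $Y_i$, each a nondecreasing function of $X_N$ and chosen without reference to preferences, such that
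\[
\sum_{i\in N}Y_i=X_N,\qquad\E Y_i=\E X_i,\qquad W_\alpha(Y_i)\le W_\alpha(X_i),\quad\forall\alpha\in(0,1).
\]
For any fee $c$, a player who weakly prefers $Y_i+c$ to $X_i$ still does so after becoming more risk averse, either in the order $\le_{\rm st}$ or in the Arrow--Pratt sense. For identically distributed losses, one may take $Y_i=X_N/n$.
\end{theorem}

The construction is in the spirit of the comonotone improvement of Landsberger and Meilijson \cite{LM94}. The step from excess wealth to expected utility is due to Jewitt \cite{J89}; we include an argument because our losses are unbounded.\medskip

\noindent{\bf Proof of Theorem~\ref{t-contract}: }The quantile functions of the $X_i$ and of $X_N$ are continuous. With $W_1\equiv0$, their excess wealths are continuous and nonincreasing on $(0,1]$. Let $\tau(\alpha)$ be the least $\beta\ge\alpha$ with $\sum_iW_\beta(X_i)\le W_\alpha(X_N)$. The function $\tau$ is nondecreasing. By (\ref{subadd}) and continuity, equality holds at $\beta=\tau(\alpha)$.

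The functions $U_i(\alpha)\equiv W_{\tau(\alpha)}(X_i)$ are thus nonnegative, nonincreasing, and at most $W_\alpha(X_i)$. They sum to $W_\alpha(X_N)$, so each is continuous and vanishes at $1$. Define nondecreasing functions $Q_i$ by $dQ_i=-dU_i/(1-\alpha)$. By (\ref{wq}), $\sum_idQ_i=dQ_{X_N}$, so each $Q_i$ is integrable. Fix the constants by $\int_0^1Q_i=\E X_i$; then $\sum_iQ_i=Q_{X_N}$. Each $Q_i$ is constant wherever $Q_{X_N}$ is, so $Q_i=s_i\circ Q_{X_N}$ with $s_i$ nondecreasing. The shares $Y_i\equiv s_i(X_N)$ have $W_\alpha(Y_i)=U_i(\alpha)$, as required. For identically distributed losses, (\ref{subadd}) shows directly that equal shares work.

Fix $i$, and let $\Delta\equiv Q_{X_i}-Q_{Y_i}-c$. The inequality between excess wealths and (\ref{deriv}) show that
\[
\bar\Delta(\alpha)\equiv A_\alpha(X_i)-A_\alpha(Y_i)-c=\frac1{1-\alpha}\int_\alpha^1\Delta
\]
is nondecreasing and at least $\Delta(\alpha)$. Its monotonicity proves the claim for $\le_{\rm st}$.

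Now suppose $\E\ell^1(Y_i+c)\le\E\ell^1(X_i)$. If $\Delta\le0$ everywhere, this forces $\Delta=0$ and we are done. Otherwise let $\alpha_0\equiv\inf\{\alpha:\Delta(\alpha)>0\}$. Then $\bar\Delta\ge0$ on $[\alpha_0,1)$. By the quantile characterization of the increasing convex order,
\begin{equation}\label{icx}
\int_{\alpha_0}^1\psi(Q_{X_i})\ge\int_{\alpha_0}^1\psi(Q_{Y_i}+c)
\end{equation}
for all $\psi$ that are nondecreasing and convex on an interval containing both ranges. If $\alpha_0=0$, take $\psi=\ell^2$. If $\alpha_0>0$, let $x_0\equiv Q_{X_i}(\alpha_0)=Q_{Y_i}(\alpha_0)+c$, and let $s\ge0$ be a subgradient of $\chi$ at $\ell^1(x_0)$. The function $\psi\equiv\ell^2-s\ell^1$ is nondecreasing and convex to the right of $x_0$, so (\ref{icx}) applies. It is nonincreasing to the left of $x_0$, and $Q_{X_i}\le Q_{Y_i}+c\le x_0$ on $(0,\alpha_0)$. Hence $\E\psi(X_i)\ge\E\psi(Y_i+c)$, that is,
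\[
\E\ell^2(X_i)-\E\ell^2(Y_i+c)\ge s\big[\E\ell^1(X_i)-\E\ell^1(Y_i+c)\big]\ge0.
\]
\qed

Suppose a pool uses these shares and covers its costs by fees that every member accepts. Then it remains acceptable to all when any of its members become more risk averse, by any amounts.

\section{Concluding Remarks}\label{conclusion}

Under Gaussian dependence, the shape of the losses decides whether risk aversion reliably promotes pooling, and Mills convexity is the dividing line. For independent right-skewed losses, the effect extends to coalition structures with arbitrary costs.

Two questions remain open. We have not proved that $W_\alpha(X_C)$ satisfies the balanced inequality (\ref{balanced}) for independent right-skewed losses. Such a result would extend Theorem~\ref{t-core} to every shift $\mu^1\le_{\rm st}\mu^2$. Our argument needs a nondecreasing weight on $g_C'(Z)$, whereas excess wealth has the weight $M(Z){\bf1}\{Z>z\}$. Also, the necessity in Theorem~\ref{t-exact} uses correlations close to one. For independent losses alone, the exact class may be larger than the Mills-convex one.

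\end{document}
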